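# A Cube-Root Law for Kernel Selection by Cross-Validation with Fold Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of a support vector machine (SVM) is usually chosen by $k$-fold cross-validation (CV), after which the machine is refitted on all $n$ examples. Existing stability bounds say nothing about this procedure once the cost parameter satisfies $C\ge1$. We introduce *fold stability*, a quantity $\omega$ computed from the training set. For every kernel, distribution and $C$, we prove that CV estimates the risk of the refitted SVM within $\tilde O\big(k\log(1/\delta)/n+\sqrt{(1+\omega)/k}\big)$ with probability $1-\delta$. For the squared hinge loss, and for the hinge loss with any quadratic term added, we bound $\omega$ without assumptions on the data. Penalizing CV by fold stability gives an oracle inequality for exponentially many kernels, in which only the stability of the comparator appears. Both terms of the bound are sharp up to logarithms. In particular, for mixed linear and quadratic loss, fixed $C\ge1$ and polynomially many kernels, the worst-case over-fitting of CV is $\tilde\Theta(k/n+k^{-1/2})$. Its minimum is $n^{-1/3}$, attained with about $n^{2/3}$ folds.

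## 1 Introduction

The accuracy of an SVM depends on its kernel and on its cost parameter $C=1/(2n\lambda)$, where $\lambda$ is the regularization parameter. In practice one computes the $k$-fold CV error of many candidates, takes the smallest, and trains the winner again on the whole sample. This can over-fit: the winner may be the candidate whose CV error is most misleading [6,16].

Liu and Liao [14] proposed to prevent this by adding a computable stability term to the CV error. Their *kernel stability* measures how the kernel matrix changes when an example is removed, and they motivate it through the variance of CV. They do not bound the risk of the selected machine. Their proposal leaves two questions open. How much can CV over-fit? Can a computable stability penalty provably prevent it?

The difficult range is $C\ge1$, which includes the usual software default. There, removing a single example can change a prediction by a constant, and the norm of the solution can be of order $\sqrt n$. Neither uniform stability nor norm-based uniform convergence gives information.

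We answer both questions without assumptions on the distribution, for the ramp loss and other bounded Lipschitz scores.

- We define fold stability and prove that it controls the error of CV with exponential confidence (Theorems 1 and 2).
- We bound it for every SVM whose loss has a quadratic term (Theorem 3).
- We derive a selection criterion with an oracle inequality for the refitted machine (Theorem 4).
- We prove a matching lower bound for every number of folds (Theorem 5). It includes problems on which both CV and the criterion of [14] lose a constant, while our criterion loses $\tilde O(n^{-1/3})$.

These results also show that small variance does not prevent over-fitting. For fixed $C$ and mixed loss, leave-one-out has mean squared error $\tilde O(1/n)$ for every kernel. Yet when it chooses among $4n$ kernels, it can lose $1/\mathrm{polylog}(n)$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the deviation bounds, Section 5 the criterion, and Section 6 the lower bound. Section 7 concludes. The longer proofs are in the appendices.

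## 2 Related Work

Kearns and Ron [10], Bousquet and Elisseeff [3] and Kumar et al. [11] bound the error or the variance of CV by algorithmic stability. Nearly optimal tail bounds under uniform stability are given in [8,4], and Aghbalou et al. [1] treat model selection with a corrected $k$-fold estimate under that assumption. The uniform stability of the hinge-loss SVM is of order $C$, so these results require $C\to0$. General oracle inequalities for CV [19,13] concern machines trained on part of the sample, or assume stability in order to cover refitting.

Sharper results exist in specific models. Zou et al. [20] obtain mean squared error $\tilde O(k^{-2}+n^{-1})$ for smooth losses in proportional dimension, under moment and Hessian conditions. Pintelas [17] computes variance laws in linear models, and Nachum et al. [15] analyze the majority rule. We know of no earlier distribution-free guarantee for the refitted SVM at $C\ge1$.

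Our proofs borrow several ideas. Lemma 1 is a change-of-measure identity of the kind known for Poisson stopping sets [21,2]. The property of support vectors behind it also underlies compression bounds [5]. We combine it with the Gaussian PAC-Bayes argument of [12]. The dyadic decomposition in Theorem 2 is adapted from [4], and nested folds were used for computation in [9]. Raginsky and Recht [18] relate increments of the optimal value to held-out errors. Parity is a classical obstacle to leave-one-out [10], and we encode it by the inequalities used in linear programming decoding [7].

## 3 Preliminaries and Notations

Let $K$ be a kernel with $K(x,x)\le1$ and a measurable feature map $\Phi$ into a separable Hilbert space. We identify an example $(x,y)$, $y=\pm1$, with the point $a=y\Phi(x)$ of the unit ball. Its law is $P$, and $Pf=\int f\,dP$. The sample $S$ consists of $n\ge4$ independent examples. Samples are multisets.

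The *slack* of $w$ at $a$ is $\xi(w,a)=(1-\langle w,a\rangle)_+$. For $C>0$ and $q\in[0,1]$, the SVM trained on $T$ is the minimizer $w_T$ of

$$F_T(w)=\tfrac12\|w\|^2+C\sum_{a\in T}\phi(\xi(w,a)),\qquad \phi(\xi)=(1-q)\xi+q\xi^2 .$$

Thus $q=0$ gives the hinge loss and $q=1$ the squared hinge loss. The value of $C$ is the same for all training sets. There is no unpenalized offset. We write $\xi_T=\xi(w_T,\cdot)$ and $V(T)=F_T(w_T)$. Comparison with $w=0$ gives $V(T)\le C|T|$.

Machines are evaluated by a 1-Lipschitz score $\psi:[0,\infty)\to[0,1]$. The main example is the ramp $\min\{\xi,1\}$, which bounds the misclassification loss from above. The risk is $R(w)=P\psi(\xi(w,\cdot))$.

Let $k\ge2$ divide $n$. Split $S$, independently of the data, into equal folds $S_1,\dots,S_k$, and put

$$\mathrm{CV}=\frac1n\sum_{i=1}^k\sum_{a\in S_i}\psi(\xi_{S\setminus S_i}(a)).$$

The letter $c$ denotes an absolute constant that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. Throughout, $0<\delta\le1/2$.

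## 4 Deviation Bounds of Cross-Validation

### 4.1 Fold Stability

Let $L=\lfloor\log_2k\rfloor-1$. For $0\le l\le L$, partition $S$ into *blocks* of $2^l$ consecutive folds, the last block being possibly shorter. Call this partition $\mathcal B_l$. There are at most $3k$ blocks in all, each has at most $n/2$ examples, and $|\mathcal B_L|\le4$.

**Definition 1 (Fold Stability).** *For a block $B$, let*

$$\sigma(B)=\|w_S-w_{S\setminus B}\|^2+\sum_{a\in S\setminus B}\min\{1,|\xi_S(a)-\xi_{S\setminus B}(a)|\}^2 .$$

*The fold stability of the machine on $S$ is*

$$\omega=\max_{0\le l\le L}\ \frac1n\sum_{B\in\mathcal B_l}\sigma(B).$$

So $\omega$ is the squared change of the primal solution, slacks included, per deleted example. Training points that stay beyond the margin add nothing to the sum in $\sigma(B)$, however far their predictions move. This feature is needed for Theorem 3.

### 4.2 Upper Bounds via Fold Stability

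**Unseen Examples.** The analysis of CV requires the change at a fresh point,

$$\gamma(B)=P\min\{1,|\xi_S-\xi_{S\setminus B}|\}^2 .$$

No held-out data are available to estimate it, because $w_S$ uses every example.

**Theorem 1.** *For each block $B$, with probability at least $1-\delta$,*

$$\gamma(B)\le\frac cn\Big(\sigma(B)\log^2n+|B|+\log\frac n\delta\Big).$$

*Proof.* See Appendix A.

The Cauchy–Schwarz inequality gives only $\gamma(B)\le\sigma(B)$. Theorem 1 reduces the coefficient of $\sigma(B)$ by a factor of almost $n$.

**The Refitted Machine.** The next theorem is our main upper bound.

**Theorem 2.** *There is an absolute constant $c_1$ such that, for every $P$, $K$, $C$, $q$ and $k$, with probability at least $1-\delta$,*

$$|\mathrm{CV}-R(w_S)|\le c_1\frac{k\log(n/\delta)}n+c_1\log^2n\,\sqrt{\frac{1+\omega}k}.$$

*Proof.* See Appendix B.

The confidence level enters only the first term, and the machine enters only the second. This separation will let us compare many machines with a penalty that does not depend on their number.

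**Losses with a Quadratic Term.** Let $r$ be the largest value of the expected test loss $\mathbb E\,P\phi(\xi_T)$ over sample sizes $n/2\le|T|<n$. For comparison, the zero predictor has test loss 1.

**Theorem 3.** *Let $q>0$. For every $P$ and $K$:*

*(a) $\mathbb E\,\omega\le(2C+1/q)\,r\log_2k$;*

*(b) with probability at least $1-\delta$, $\ \omega\le c\,(C+1/q)^2\log n\,\log(n/\delta)$.*

*Proof.* See Appendix C.

For $C\ge1$, a quadratic term as small as $q=1/C$ therefore gives the same bounds as the squared hinge loss, up to constants.

**Corollary 1.** *For every $k$, including $k=n$,*

$$\mathbb E(\mathrm{CV}-R(w_S))^2\le c\,(1+\mathbb E\omega)\log^2n/k .$$

*Proof.* We may assume $k\ge4$. Let $Y_i$ be the mean score of $w_{S\setminus S_i}$ on $S_i$ minus its risk. Define $Y_{ij}$ in the same way for $w_{S\setminus(S_i\cup S_j)}$. Both have mean zero given $S\setminus S_i$, and $Y_{ji}$ does not depend on $S_i$. Hence, as in [11], for $i\ne j$,

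$$\mathbb EY_iY_j=\mathbb E(Y_i-Y_{ij})(Y_j-Y_{ji})\le2\mathbb E\gamma(S_1)+2\mathbb E\gamma(S_1\cup S_2).$$

Also $\mathbb EY_i^2\le k/n$ and $(R(w_{S\setminus S_i})-R(w_S))^2\le\gamma(S_i)$. By symmetry and Theorem 1 with $\delta=1/n$, both expectations of $\gamma$ are at most $c(1+\mathbb E\omega)\log^2n/k$. ∎

For the squared hinge loss with bounded $r$, leave-one-out thus has mean squared error $\tilde O(1/n+1/(\lambda n^2))$. This vanishes for $\lambda$ almost as small as $n^{-2}$, whereas uniform stability requires $\lambda\gg n^{-1}$.

## 5 Kernel Selection Criterion

Let $\Theta$ be a fixed set of at most $N$ candidates $\theta=(K,C,q)$. Write $\mathrm{CV}_\theta$ and $\omega_\theta$ for the CV error and fold stability of a candidate, and $R_\theta$ for its risk after training on all of $S$. Theorem 2 suggests the criterion

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \mathrm{CV}_\theta+\eta\sqrt{\frac{1+\omega_\theta}k}. \tag{1}$$

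**Theorem 4.** *If $\eta\ge c_1\log^2n$, then for every distribution, with probability at least $1-\delta$,*

$$R_{\hat\theta}\le\min_{\theta\in\Theta}\Big\{R_\theta+2\eta\sqrt{\frac{1+\omega_\theta}k}\Big\}+\frac{2c_1k\log(nN/\delta)}n .$$

*Proof.* Let $\pi_\theta$ be the penalty in (1), and let $t=c_1k\log(nN/\delta)/n$. By Theorem 2 and a union bound, $|\mathrm{CV}_\theta-R_\theta|\le\pi_\theta+t$ for all $\theta$. Then

$$R_{\hat\theta}\le\mathrm{CV}_{\hat\theta}+\pi_{\hat\theta}+t\le\mathrm{CV}_\theta+\pi_\theta+t\le R_\theta+2\pi_\theta+2t.\qquad∎$$

Both sides refer to machines trained on the full sample, and $\Theta$ may contain arbitrarily unstable candidates. Take $\eta=c_1\log^2n$ and $k\asymp(n/\log(nN))^{2/3}$. By Theorem 3(a), every candidate with $q>0$ and bounded $r$ satisfies

$$\mathbb ER_{\hat\theta}\le\mathbb ER_\theta+\tilde O\Big(\sqrt{C+1/q}\,\Big(\frac{\log(nN)}n\Big)^{1/3}\Big).$$

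### 5.1 Time Complexity Analysis

Each candidate requires at most $3k+1$ trainings. Given the dual coefficients, each $\sigma(B)$ takes $O(n^2)$ operations. If one training costs $F$, the total is $O(k(F+n^2))$ per candidate. This is the order of ordinary $k$-fold CV whenever $F\ge n^2$.

## 6 Lower Bounds and Comparison of Criteria

**Theorem 5.** *Fix $q\in[0,1)$ and let $\psi$ be the ramp. Let $n$ be large, let $k\ge2$ divide $n$, and let $C\ge1$ and $N\ge4n$. Put*

$$\Gamma=\frac1{\log^{19}n}\min\Big\{1,\ \frac{k\log N}n+\sqrt{\frac Ck}\Big\}.$$

*There are a distribution, a set $\Theta$ of at most $N$ candidates with parameters $C$ and $q$, and $\theta_0\in\Theta$, such that the following hold with probability $1-o(1)$, uniformly in $k$, $C$ and $N$:*

*(a) $\omega_{\theta_0}\le1$, and if $q>0$ then $\omega_\theta\le8C+4/q$ for all $\theta$;*

*(b) every $\theta$ with $\mathrm{CV}_\theta\le\min_{\theta'}\mathrm{CV}_{\theta'}+\Gamma$ has $R_\theta\ge R_{\theta_0}+\Gamma$.*

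*If $k\le n/\log^9n$ and $C\ge k\log^{16}n$, then $\Gamma$ may be replaced by a positive constant depending only on $q$.*

*Proof.* See Appendix D.

### 6.1 Effect of the Number of Folds

By (b), either $\theta_0$ or the CV minimizer has $|\mathrm{CV}_\theta-R_\theta|\ge\Gamma/2$. Together with (a), this shows that both terms of Theorem 2 are sharp up to logarithms. It also determines the worst-case over-fitting of ordinary CV.

**Corollary 2.** *Fix $q\in(0,1)$, $C\ge1$ and $A>1$, and let $\psi$ be the ramp. Let $\theta_{\rm cv}$ minimize the $k$-fold CV error. Over all distributions and all sets of at most $n^A$ kernels,*

$$\sup\ \mathbb E\Big[R_{\theta_{\rm cv}}-\min_\theta R_\theta\Big]=\tilde\Theta\Big(\frac kn+\frac1{\sqrt k}\Big).$$

*The upper bound also holds for $q=1$.*

*Proof.* For the upper bound, apply Theorems 2 and 3(b) to each candidate with $\delta=n^{-A-1}$. The lower bound follows from Theorem 5. ∎

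The best number of folds is thus $n^{2/3}$, with excess risk $n^{-1/3}$, up to logarithms. With fewer folds, CV can favour a kernel tuned to the reduced training size. With more, it can favour a kernel that identifies the deleted examples from those that remain.

### 6.2 Effect of the Penalty

The closed form in [14, Theorem 4] shows that empirical kernel stability is at most $1+\sqrt n$. For a fixed trade-off parameter, the penalty of [14] is therefore $O(n^{-1/2})$. Since $\Gamma\ge n^{-1/3}/\log^{19}n$, Theorem 5(b) applies to that criterion for every $k$.

Now take $k\asymp n^{2/3}$, $N=4n$ and $C\ge k\log^{16}n$. Ordinary CV and the kernel stability criterion both lose a constant against $\theta_0$. By Theorems 4 and 5(a), criterion (1) with $\eta=c_1\log^2n$ loses $\tilde O(n^{-1/3})$ on the same problem.

## 7 Conclusion

A stability penalty computed from the training set provably controls the over-fitting of CV for the refitted SVM, whatever the distribution and the kernels. The underlying deviation bound is sharp up to logarithms and yields a cube-root law for kernel selection.

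The results have limits. They concern Lipschitz scores, so misclassification is controlled only through an upper bound. For the pure hinge loss, Theorems 2 and 4 hold, but we give no advance bound on $\omega$. The lower bound uses specially constructed kernels and does not cover $q=1$. Constants and logarithms have not been optimized.

## Appendix A: Proof of Theorem 1

In this appendix $T$ is an independent sample of size $m\ge2$. We also allow $C=0$, in which case $w_T=0$. Let $\chi_T(a)=(\langle w_T,a\rangle-1)_+$. The first lemma says that, although $\chi_T$ depends on the sample, it obeys almost the same exponential inequality as a fixed function.

**Lemma 1.** *For every bounded measurable $g\ge0$,*

$$\mathbb E\exp\Big\{m\int\big(1-e^{-g(a,\chi_T(a))}\big)P(da)-\sum_{a\in T}g(a,\chi_T(a))\Big\}\le e\sqrt m .$$

*Proof.* For a finite multiset $Z$, let $O_Z=\{a:\langle w_Z,a\rangle>1\}$. Call $Z$ *tight* if none of its points lies in $O_Z$. Adding or deleting points of margin greater than 1 leaves the objective unchanged near its minimizer. By convexity it leaves the minimizer unchanged. Hence every finite multiset splits uniquely as $Z\cup W$ with $Z$ tight and $W\subset O_Z$, and then $w_{Z\cup W}=w_Z$.

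For a finite measure $\mu$ of total mass $|\mu|$, write

$$I_\mu[f]=\sum_{i\ge0}\frac1{i!}\int\mathbf 1\{Z\text{ tight}\}f(Z)\,\mu^{\otimes i}(dZ).$$

Let $Z\cup W$ be the splitting of a Poisson process of intensity $\mu$. Summing over the size of $W$ gives, for nonnegative $G$ and $H$,

$$\mathbb E\Big[G(Z)\prod_{a\in W}H(Z,a)\Big]=I_\mu\Big[G(Z)\exp\Big(-|\mu|+\int_{O_Z}H(Z,a)\mu(da)\Big)\Big]. \tag{2}$$

Taking $G=H=1$ shows that $I_\mu[e^{-\mu(O_Z^c)}]=1$ for every $\mu$.

Now take $\mu=mP$, $H(Z,a)=e^{-g(a,\chi_Z(a))}$ and

$$G(Z)=\exp\Big(\int(1-H(Z,a))\,\mu(da)\Big)\prod_{a\in Z}e^{-g(a,0)}.$$

The left side of (2) is the expectation in the lemma for a Poisson sample. Let $\mu'(da)=e^{-g(a,0)}\mu(da)$. Since $\chi_Z=0$ on $O_Z^c$, the right side is $I_{\mu'}[e^{-\mu'(O_Z^c)}]=1$. Finally, condition on the process having exactly $m$ points. This event has probability at least $1/(e\sqrt m)$. ∎

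For a vector $v$, the truncated increase in slack from $w_T$ to $w_T+v$ is

$$d_v(a)=\min\{1,(\xi(w_T+v,a)-\xi_T(a))_+\}=\min\{1,(-\langle v,a\rangle-\chi_T(a))_+\}.$$

**Lemma 2.** *With probability at least $1-\delta$, simultaneously for all $v$,*

$$m\,Pd_v^2\le c\Big(\sum_{a\in T}d_v(a)^2+\|v\|^2\log^2m+\log\frac m\delta\Big).$$

*Proof.* Let $\mathcal D=\{2^{-i}:0\le i\le\lceil\log_2m\rceil\}$. Fix $t\in\mathcal D$ and put $s^2=t^2/(32\log m)$. Let $Q_0$ be the law of a jointly measurable centered Gaussian process $X(a)$ with covariance $s^2\langle a,a'\rangle$. Let $Q_v$ be its shift by $-\langle v,\cdot\rangle$. The relative entropy of $Q_v$ with respect to $Q_0$ is $\|v\|^2/(2s^2)=16\|v\|^2\log m/t^2$.

Apply Lemma 1 to $g_X(a,\chi)=\mathbf 1\{X(a)-\chi\ge3t/4\}$ and integrate over $Q_0$. Then use Markov's inequality and the variational formula for relative entropy. With probability at least $1-\delta/|\mathcal D|$, for all $v$,

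$$(1-e^{-1})\,m\,P\bar g_v\le\sum_{a\in T}\bar g_v(a)+\frac{16\|v\|^2\log m}{t^2}+\log\frac{e\sqrt m\,|\mathcal D|}\delta,$$

where $\bar g_v(a)=\mathbb E_{X\sim Q_v}g_X(a,\chi_T(a))$.

If $d_v(a)\ge t$, then $\bar g_v(a)\ge1/2$. If $d_v(a)<t/2$, then $\bar g_v(a)\le e^{-t^2/(32s^2)}=1/m$. Therefore

$$m\,P(d_v\ge t)\le c\Big(\#\{a\in T:d_v(a)\ge t/2\}+\frac{\|v\|^2\log m}{t^2}+\log\frac m\delta\Big).$$

Multiply by $t^2$ and sum over $\mathcal D$. The lemma follows because, for $d\in[0,1]$,

$$d^2\le m^{-2}+4\sum_tt^2\mathbf 1\{d\ge t\},\qquad\sum_tt^2\mathbf 1\{d\ge t/2\}\le6d^2.\qquad∎$$

*Proof (of Theorem 1).* Apply Lemma 2 to $S\setminus B$ with $v=w_S-w_{S\setminus B}$, and to $S$ with $-v$, each with failure probability $\delta/2$. The two applications bound the positive and negative parts of $\xi_S-\xi_{S\setminus B}$. Both samples have at least $n/2$ points. In the second application, the points of $B$ contribute at most $|B|$ to the empirical sum. Adding the two bounds gives the result. ∎

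## Appendix B: Proof of Theorem 2

Let $u=\log(12n/\delta)$. We may assume $ku\le n$, since otherwise the bound exceeds 1 for a suitable $c_1$. We use at most $3k$ events of failure probability $e^{-u}$ and at most $3k$ events of failure probability $2e^{-u}$. All hold together with probability at least $1-\delta$.

Applying Theorem 1 to every block gives, at every level,

$$\sum_{B\in\mathcal B_l}\gamma(B)\le c\Big(\omega\log^2n+1+\frac{ku}n\Big)\le c(1+\omega)\log^2n. \tag{3}$$

Write $\psi_B=\psi\circ\xi_{S\setminus B}$ and

$$Y_l=\sum_{B\in\mathcal B_l}\sum_{a\in B}\big(\psi_B(a)-P\psi_B\big).$$

Then

$$\mathrm{CV}-R(w_S)=\frac{Y_0}n+\frac1k\sum_{B\in\mathcal B_0}\big(P\psi_B-R(w_S)\big). \tag{4}$$

We have $|P\psi_B-R(w_S)|\le\sqrt{\gamma(B)}$. By (3) and the Cauchy–Schwarz inequality, the last term of (4) is at most $c\log n\sqrt{(1+\omega)/k}$ in absolute value.

For $l<L$ and $B\in\mathcal B_l$, let $B^+\in\mathcal B_{l+1}$ be the block containing $B$, and let $h_B=\psi_B-\psi_{B^+}$. Then

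$$Y_l-Y_{l+1}=\sum_{B\in\mathcal B_l}\sum_{a\in B}\big(h_B(a)-Ph_B\big).$$

The function $h_B$ depends only on $S\setminus B$. It satisfies $|h_B|\le1$ and $Ph_B^2\le2\gamma(B)+2\gamma(B^+)$. Conditionally on $S\setminus B$, Bernstein's inequality gives, with failure probability at most $2e^{-u}$,

$$\Big|\sum_{a\in B}(h_B(a)-Ph_B)\Big|\le\sqrt{2u|B|\,Ph_B^2}+u .$$

Each $B^+$ contains at most two blocks of level $l$. So (3) and the Cauchy–Schwarz inequality yield

$$|Y_l-Y_{l+1}|\le c\log n\sqrt{nu(1+\omega)}+|\mathcal B_l|\,u .$$

Hoeffding's inequality for the at most four blocks of level $L$ gives $|Y_L|\le c\sqrt{nu}$. Summing over levels,

$$\frac{|Y_0|}n\le c\log^2n\sqrt{\frac{u(1+\omega)}n}+\frac{3ku}n .$$

Since $u/n\le1/k$, substitution into (4) proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Fix a block $B$. Write $T=S\setminus B$ and $v=w_S-w_T$.

Training on $T$ minimizes the quadratic function $\frac12\|w\|^2+C\sum_a\phi(\xi_a)$ over the convex set defined by $\xi_a\ge0$ and $\xi_a\ge1-\langle w,a\rangle$. Expand this function at its minimizer and evaluate it at the feasible point $(w_S,\xi_S)$. The linear term is nonnegative, so

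$$\tfrac12\|v\|^2+Cq\sum_{a\in T}(\xi_S(a)-\xi_T(a))^2\le F_T(w_S)-V(T)\le V(S)-V(T).$$

Since $V(S)\le F_S(w_T)$, it follows that

$$\sigma(B)\le\Big(2+\frac1{Cq}\Big)\big(V(S)-V(T)\big)\le\Big(2C+\frac1q\Big)\sum_{a\in B}\phi(\xi_T(a)). \tag{5}$$

Taking expectations and summing over all blocks proves (a).

For (b), let $\alpha_a\ge0$ be dual coefficients of $w_S$, and let $\alpha_B$ be their restriction to $B$. We have $\alpha_a=C\phi'(\xi_S(a))$ if the slack is positive, $\alpha_a\le C(1-q)$ if the margin equals 1, and $\alpha_a=0$ otherwise. From $\sum_{a\in S}\phi(\xi_S(a))\le n$ we get

$$\|\alpha\|^2\le10nC^2,\qquad\sum_{a\in S}\alpha_a\xi_S(a)\le2nC. \tag{6}$$

The vector $w_S$ minimizes the 1-strongly convex function $F_T(w)+\sum_{a\in B}\alpha_a(1-\langle w,a\rangle)$. The minimum is at least $V(S)$, because $\phi(\xi)\le\xi\phi'(\xi)$. Evaluating the function at $w_T$ gives

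$$V(S)-V(T)\le\sum_{a\in B}\alpha_a\xi_T(a)-\tfrac12\|v\|^2. \tag{7}$$

Let $u=\log(12n/\delta)$. Apply Lemma 2 to the sample $T$, for the zero machine and the vector $w_T/\sqrt{2nC}$, whose norm is at most 1. Note that

$$(-\langle w_T,a\rangle)_+\le\xi_T(a)\le1+(-\langle w_T,a\rangle)_+,\qquad\sum_{a\in T}\xi_T(a)^2\le n/q .$$

Hence, with failure probability at most $e^{-u}$,

$$P\xi_T^2\le\tau^2:=c\,(C+1/q)\,u\log n .$$

Condition on such a $T$. The variables $\min\{1,\xi_T(a)^2/(|B|\tau^2)\}$, $a\in B$, are independent, lie in $[0,1]$ and have total mean at most 1. The exponential of their sum has mean at most $e^{e-1}$. So their sum is at most $u+2$, with failure probability at most $e^{-u}$.

On this event, at most $u+2$ points of $B$ have $\xi_T(a)^2>|B|\tau^2$. For these points we use $\xi_T(a)\le\xi_S(a)+\|v\|$. Over the other points, the sum of $\xi_T(a)^2$ is at most $(u+2)|B|\tau^2$. Insert these bounds in (7), apply the Cauchy–Schwarz inequality, and maximize over $\|v\|$:

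$$V(S)-V(T)\le\tau\sqrt{(u+2)|B|}\,\|\alpha_B\|+\sum_{a\in B}\alpha_a\xi_S(a)+\frac{u+2}2\|\alpha_B\|^2 .$$

This holds for all blocks with probability at least $1-\delta$. By (6), its sum over any one level is at most

$$cn\,(C\tau\sqrt u+C+uC^2)\le cnC(C+1/q)\,u\log n .$$

The first inequality in (5) now proves (b). ∎

## Appendix D: Proof of Theorem 5

We give one construction for each term of $\Gamma$. Here $n$ is large, and constants in $\asymp$ and $\gtrsim$ may depend on $q$. Put

$$\varepsilon=\frac{1-q}{4000},\qquad M=\lceil\log^2n\rceil,\qquad\zeta=M^{-5},\qquad\rho=M\zeta .$$

The input space is a finite set of atoms, and every label is $+1$. Balanced labels can be obtained without changing the law of $a$: include a random sign in the input, and multiply both label and feature by it.

### D.1 Common Ingredients

**Affine slacks.** There are two special atoms and a set $\mathcal A$ of other atoms, of total mass at most $10\varepsilon$. The first special atom has feature $(-1/4,0)$ and mass $200\varepsilon$. The second has feature $(1/4,0)$ and all the remaining mass.

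A candidate assigns to each $x\in\mathcal A$ an affine function $g_x(w')$ on a Euclidean space, with $|g_x(0)|\le1$ and $\|\nabla g_x\|\le1/2$. The feature of $x$ is $((1-g_x(0))/4,\,-\nabla g_x)$, which lies in the unit ball. At $w=(4,w')$, the slack of $x$ is $g_x(w')_+$.

Call a training set $T$ with $n/2\le|T|\le n$ *regular* if $\mathcal A$ has frequency at most $20\varepsilon$ in $T$, and every atom of mass at least $M/n$ has frequency within a factor 2 of its mass. By Chernoff's bound, $S$ and all sets $S\setminus B$ are regular with probability $1-o(1)$. We work on this event.

**Lemma 3.** *Let $T$ be regular, and let $w'$ minimize*

$$\tfrac12\|w'\|^2+C\sum_{x\in T\cap\mathcal A}\phi(g_x(w')_+). \tag{8}$$

*If $g_x(w')\le1$ for all $x\in\mathcal A$, then $w_T=(4,w')$.*

*Proof.* The multipliers $\alpha_x$ of (8) lie in $[0,2C]$ and give stationarity in every coordinate except the first. Let $n_-$ and $n_+$ be the counts of the two special atoms, whose slacks are 2 and 0. Stationarity in the first coordinate requires the second special atom to carry the total multiplier

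$$16+C\phi'(2)\,n_--\sum_{x\in T\cap\mathcal A}\alpha_x(1-g_x(0)).$$

The last sum lies in $[0,80\varepsilon C|T|]$, while $1\le\phi'(2)\le4$ and $100\varepsilon|T|\le n_-\le400\varepsilon|T|$. The required multiplier therefore lies in $[0,\,16+0.4(1-q)C|T|]$. This is contained in the admissible interval $[0,(1-q)Cn_+]$, since $n_+\ge0.8|T|$. ∎

**Switches.** Both constructions use $m\le n/M^3$ *switch* atoms, each of mass $1/n$. Let $h_j^*\in\{0,1\}$ indicate whether switch $j$ occurs in $T$. To switch $j$ we attach a variable $h_j$, stored in the coordinate $\rho h_j$ of $w'$, and two atoms of mass $M/n$ with functions $\pm\varepsilon\zeta h_j/M$.

Let $\ell_j(h_j)$ be the contribution of these two atoms to (8). It is convex and vanishes at 0. Each atom occurs between $M/4$ and $2M$ times. Hence $\ell_j(h)\ge\varepsilon^2C\zeta|h|$ and $\varepsilon^2C\zeta\le\ell_j'(1)\le4\varepsilon C\zeta$. It follows that, for all real $h$,

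$$\ell_j(h)-\ell_j(h_j^*)+\tfrac12(1-q)C\zeta\,h_j^*(1-h)_+\ \ge\ \varepsilon^2C\zeta\,|h-h_j^*|. \tag{9}$$

Suppose switch $j$ has the function $\beta\zeta(1-h_j)$ with $\beta\in[1/2,1]$. By (9), the joint cost of the three atoms has a subdifferential at $h_j^*$ containing $[-\varepsilon^2C\zeta,\varepsilon^2C\zeta]$. The regularizer has slope at most $\rho^2=o(\zeta)$ there.

The *baseline* CV error and risk are the contributions of the special atoms, the switches and their attached atoms, computed with $h=h^*$ and $\beta=1$. They do not depend on the candidate.

### D.2 The Term $\sqrt{C/k}$

Assume $k\le n/M^4$, and take $m=\lfloor n/M^3\rfloor$ switches with $\beta=1$. Let $H(T)=\sum_jh_j^*$. For a fold $B$, let $d_B=H(S)-H(S\setminus B)$. Its mean is

$$d=m\big(1-(1-1/n)^{n/k}\big)(1-1/n)^{n-n/k}\asymp m/k,$$

so $d\to\infty$. It is a sum of negatively correlated indicators, so its variance is at most $d$. By Markov's inequality, with probability $1-o(1)$,

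$$\frac1k\sum_{B\in\mathcal B_0}|d_B-d|\le d^{3/4}. \tag{10}$$

**The candidates.** Set

$$z_0=\min\{\sqrt{\varepsilon^3C\zeta d/n},\ \varepsilon^2\},\qquad\kappa=z_0/d,\qquad\nu=\frac{z_0\kappa}{\varepsilon C}.$$

Then $\nu\le\varepsilon^2\zeta/n$ and $\nu\le\varepsilon\kappa$. Add $n^3$ *probe* atoms of equal mass, with total mass $\varepsilon$, and two *meter* atoms, each of mass $\varepsilon$. With probability $1-o(1)$, no probe is sampled twice, and the probes have frequency between $\varepsilon/2$ and $2\varepsilon$ in every training set.

For each integer $\theta\in[-m,m]$, define a candidate with further coordinates $4z$ and $4t_i$. Probe $i$ has the function $z-t_i$. The meters have the functions

$$\nu\Big(\pm\Big(\sum_jh_j-\theta\Big)-z/\kappa\Big).$$

The candidate $\theta_0$ gives the constant $z_0/4$ to every probe and 0 to both meters. All these functions satisfy the bounds required in D.1.

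**The fitted machines.** For $\theta_0$, the minimizer of (8) has $h=h^*$. For an integer candidate $\theta$, let $\Delta=|H(T)-\theta|$, and let $n_T$ be the number of probes in $T$. Let $z(T)$ minimize the sum of $8(1+n_T)z^2$ and the cost of the meters at $h=h^*$.

This minimizer lies in $[0,\kappa\Delta]$. On the interior of that interval, the cost of the meters decreases at a rate between $(1-q)nz_0/4$ and $4nz_0$. The derivative of the quadratic term lies between $4\varepsilon nz$ and $48\varepsilon nz$. Therefore

$$\min\{\kappa\Delta,z_0\}\le z(T)\le\min\{\kappa\Delta,z_0/\varepsilon\}. \tag{11}$$

The minimizer of (8) has $h=h^*$ and $z=z(T)$, with $t_i=z(T)$ for probes in $T$ and $t_i=0$ for the others. To check stationarity:

- Each sampled probe takes the multiplier $16z(T)\le16\varepsilon\le(1-q)C$.
- Stationarity in $z$ is then the definition of $z(T)$.
- In each $h_j$, the meters and the regularizer contribute a slope of size at most $8\varepsilon^3C\zeta+\rho^2$, which is absorbed by (9).

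So Lemma 3 applies. Unsampled probes have slack $z(T)$, and the meters have slack at most $\nu\Delta$.

**The selection.** Subtract the baselines. By (10) and (11):

- the integer nearest to $H(S)-d$ has CV error $o(z_0)$;
- every integer with $|H(S)-\theta|\le d/2$ has $z(S\setminus B)\ge z_0/2-\kappa|d_B-d|$ on each fold, hence CV error at least $\varepsilon z_0/4-o(z_0)$;
- $\theta_0$ has CV error at least $\varepsilon z_0/8$ and risk $\varepsilon z_0/4$;
- every integer with $|H(S)-\theta|>d/2$ has risk at least $(1-n^{-2})\varepsilon z_0/2$.

Thus (b) holds with

$$\Gamma_1=\varepsilon z_0/10\asymp\min\{1,M^{-4}\sqrt{C/k}\}.$$

### D.3 The Term $k\log N/n$

Assume $k\ge M$. Use $G$ groups of $m_0$ switches, where

$$m_0=\min\{k,\lfloor n/M^3\rfloor\},\qquad G=\min\Big\{\Big\lfloor\frac{\log N}{\log4n}\Big\rfloor,\Big\lfloor\frac n{M^3m_0}\Big\rfloor\Big\},\qquad m=Gm_0 .$$

Within each group, give the switches distinct codes $o_j\in\{0,1\}^b$, where $b=\lceil\log_2m_0\rceil$. The *checksum* of a group is the bitwise exclusive-or of the codes of its switches that occur in $T$.

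**The candidates.** A *gate* for an affine inequality $f\le0$ is an atom of mass $M/n$ with function $\zeta f$. Its violation is $f_+$. Every new variable below is stored with the factor $\rho$.

We represent $y=y_1\oplus y_2$ by the four gates

$$y\ge y_1-y_2,\qquad y\ge y_2-y_1,\qquad y\le y_1+y_2,\qquad y\le2-y_1-y_2 .$$

Checking the four Boolean cases shows that, if $y^*=y_1^*\oplus y_2^*$, then for all real $y,y_1,y_2$,

$$|y-y^*|\le|y_1-y_1^*|+|y_2-y_2^*|+\text{(violations of these gates)}. \tag{12}$$

For each group and each bit $i$, build a binary tree of such operations, of depth at most $b$, with leaves $o_{ji}h_j$. Let $s\in\mathbb R^b$ be the vector of the group's roots.

A candidate $\theta$ specifies a string $\theta_g\in\{0,1\}^b$ for each group $g$. For each switch $j$ of that group, it has a variable $v_j$ and two gates,

$$1-h_j-\operatorname{dist}(s,\,o_j\oplus\theta_g)\ \le\ v_j\ \le\ 1-h_j .$$

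Here $\operatorname{dist}(\cdot,o)$ is the affine extension of the Hamming distance to $o$. Switch $j$ has the function $\zeta(1-h_j-v_j/2)$.

The candidate $\theta_0$ gives the function 0 to all gates and uses plain switches with $\beta=63/64$. There are $2^{bG}+1\le N$ candidates. The mass of $\mathcal A$ is $O(mbM/n)=o(1)$, and the bounds required in D.1 hold.

**The fitted machines.** For $\theta_0$, again $h=h^*$. For the other candidates, we claim that (8) is minimized at the following Boolean point. The variables $h$ equal $h^*$, and the trees compute their exclusive-ors. The variable $v_j$ is 1 exactly when $h_j^*=0$ and the checksum equals $o_j\oplus\theta_g$. At this point no gate is violated, every sampled switch has slack zero, and at most one $v_j$ in each group equals 1.

Consider any other point. Let $D=\sum_j|h_j-h_j^*|$, and let $U$ be its total gate violation. If $U_j$ is the violation of $v_j\le1-h_j$, then

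$$(1-h_j-v_j/2)_+\ge\tfrac12(1-h_j)_+-\tfrac12U_j .$$

By (9) and regularity, the loss term of (8) exceeds its value at the Boolean point by at least

$$\varepsilon^2C\zeta D+\big((1-q)M/4-1\big)C\zeta U .$$

The regularizer can fall by at most $\rho^2$ times the total decrease of the variables whose Boolean value is 1. By (12), the tree variables have total error at most $b^2(D+U)$. The decrease of a variable $v_j$ with Boolean value 1 is at most the sum of $|h_j|$, the errors of its group's roots, and the violation of its lower gate. So the regularizer falls by at most $4b^2\rho^2(D+U)=o(\zeta)(D+U)$. This proves the claim, and Lemma 3 applies.

**The selection.** Call a sample point *isolated* if it is a switch that occurs only once in $S$, and its fold contains no other point of its group. Since $m_0\le k$, the number $I$ of isolated points satisfies

$$\mathbb EI=m(1-m_0/n)^{n/k-1}(1-1/n)^{n-n/k}\ge m/e^2 .$$

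Replacing one example changes $I$ by a bounded amount, and only if the old or the new example is a switch. The Efron–Stein inequality therefore gives $\operatorname{var}I=O(m)$. Since $m\ge M$, we have $I\ge m/8$ with probability $1-o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ the sample also contains at most $2m$ switch points and misses at least $m/4$ switches.

One candidate has every $\theta_g$ equal to the checksum of group $g$ on $S$. For this candidate, deleting the fold of an isolated point $j$ changes the checksum to $o_j\oplus\theta_g$. Hence $v_j=1$, and the held-out slack is $\zeta/2$ instead of $\zeta$. Relative to the baselines:

- this candidate has CV error at most $-\zeta m/(16n)$;
- $\theta_0$ has CV error at least $-\zeta m/(32n)$ and risk at most $-\zeta m/(256n)$;
- every $\theta\ne\theta_0$ has risk at least $-G\zeta/(2n)\ge-\zeta m/(2Mn)$.

Thus (b) holds with

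$$\Gamma_2=\frac{\zeta m}{512n}\gtrsim M^{-8}\min\{1,k\log N/n\}.$$

### D.4 Completion of the Proof

If $k<M$, use D.2, where $\Gamma_1\gtrsim M^{-5}$. If $k>n/M^4$, use D.3, where $\Gamma_2\gtrsim M^{-9}$. Otherwise use the construction with the larger gap. In every case the gap is at least $\Gamma$ for large $n$, which proves (b). If $k\le n/\log^9n$ and $C\ge k\log^{16}n$, then D.2 applies and gives $\Gamma_1\asymp1$.

It remains to prove (a). In both constructions, every atom has slack at most 2 under every fitted machine. For $q>0$, inequality (5) then gives $\omega_\theta\le4(2C+1/q)$. For $\theta_0$, deleting a block $B$ changes at most $|B|$ of the variables $h_j$ and no other coordinate. Each change contributes at most $\rho^2+2M(\varepsilon\zeta/M)^2\le1$ to $\sigma(B)$. Hence $\omega_{\theta_0}\le1$. ∎
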